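# Multi-Task Inverse Reinforcement Learning from Sublogarithmically Many Decisions per Task

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank multi-task inverse reinforcement learning (IRL) recovers a task's reward on states it never visits through a basis learned from other tasks. We ask how many decisions $T$ per state each of $N$ tasks must supply for this basis to be learned at the oracle rate $(NT)^{-1/2}$. The answer depends on the arithmetic of the basis. With rank $k$ and $D$ free logits per task, the threshold for almost every basis is $T=(\log N)^{2k/(D+k)+o(1)}$. No basis has a smaller exponent, and near a rational basis the threshold rises to order $\log N$. For badly approximable bases we determine the local minimax error up to constants in the exponents. In particular, infinitely many tasks still leave an ambiguity of $\exp\{-\Theta(T^{D/k}\log T)\}$. The upper bounds come from estimating equations with superexponentially small bias.

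## 1 Introduction

Tran, Wan, Kallus and Bibaut (2026) model the policy logits of $N$ experts as a rank-$k$ product $W\Phi$ of task loadings and a shared basis. The basis carries information between tasks. Once it is known, a few logits of a task determine all its other logits, and hence its reward.

On an online platform, $N$ is large and each user makes few decisions. With $T$ decisions per task and state, the guarantee of Tran et al. gives an average logit error of order $\sqrt{\log N/T}$, which does not improve with $N$. Additional tasks cannot remove the noise in one task's loadings, but they might remove the error in the basis. How small can $T$ be before the unknown loadings prevent this?

Each task brings new nuisance parameters, so this is an incidental parameter problem (Neyman and Scott, 1948). An exponentially accurate bias correction shows that $T\asymp\log N$ suffices. For almost every basis, we show that far less is needed. The action counts of a task form an integer vector $x$, and the loadings act only through $\Phi x$. Distinct integer vectors with nearly equal images therefore allow comparisons that are nearly free of the loadings. Diophantine approximation determines how many such comparisons exist.

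We make three contributions. First, we construct an estimator that attains the oracle rate with sublogarithmic $T$ and no model for the distribution of loadings. Second, for badly approximable bases we prove matching bounds in three regimes: the oracle rate, an inflated rate, and an identification floor. Third, we show that these bases have the lowest threshold and rational bases the highest, and that almost every basis shares the lowest exponent.

## 2 Related Literature

**Low-rank multi-task learning.** Tran et al. (2026) and Kallus and Udell (2020) bound the error of the whole logit matrix. Tripuraneni, Jin and Jordan (2021) estimate a shared subspace in linear regression by the method of moments. Chen, Fernández-Val and Weidner (2021) correct the bias of nonlinear factor models when both dimensions grow proportionally.

**Incidental parameters.** Conditional likelihood (Rasch, 1960) and functional differencing (Bonhomme, 2012) remove nuisance parameters exactly in special models. Dhaene and Weidner (2023) propose approximate moment conditions for the remaining cases, and our estimating equations are of that kind. Bonhomme, Jochmans and Weidner (2026) use orthogonality of order $q$ to allow $N=o(T^q)$. Beyhum et al. (2026) obtain exponentially small bias for average effects. Cui and Xu (2026) bound the identification error of latent variable models with $p$ items by $C\exp\{-c(\log p)^2\}$.

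These works cover broader models than ours. For the low-rank logit model, we know of no earlier superexponential bound, sublogarithmic threshold, or matching lower bound.

**Polynomial approximation.** Coman and Poletsky (2010) and Kadyrov and Lawrence (2016) show that Diophantine conditions control how small a polynomial can be on an exponential curve. Their scale agrees with our identification floor when $k=1$. Estimation also requires control of the variance and of derivatives transverse to the curve. Our proofs borrow norming sets (Jetter, Stöckler and Ward, 1999), the count-shifting identity of Robbins (1956), and lower bounds by matching mixtures (Lepski, Nemirovski and Spokoiny, 1999).

## 3 Method

### 3.1 Setup

There are $S$ states and $A$ actions. A reference action $a_0$ has logit zero, so a policy $\pi_\theta$ is described by $\theta\in\mathbb R^D$, where $D=S(A-1)$. Fix $1\le k<D$ and put $d=D-k$. We write $|\cdot|$ for the entrywise maximum norm.

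After reordering coordinates, every $k$-dimensional subspace of $\mathbb R^D$ is the row space of
$$\Phi_M=[\,I_k\ \ M\,],\qquad M\in\mathbb R^{k\times d},\quad |M|\le1 .$$
To see this, choose a minor of maximal absolute value. We fix the order and call the first $k$ coordinates the pivots.

**Assumption 1.** Task $i$ has logits $\theta_i=\Phi_M^\top W_i$, where the $W_i$ are independent draws from an unknown $G\in\mathcal G$. The class $\mathcal G$ consists of all distributions on $[-B,B]^k$ with $\Sigma:=\mathbb E[WW^\top]\succeq\sigma I$. The constants $B\ge1$ and $0<\sigma\le1/(8k)$ are fixed.

Each task supplies $T$ independent expert actions at each state. Its vector of non-reference action counts has law
$$p_\theta(x)=h(x)\exp\{\langle\theta,x\rangle-T\Psi(\theta)\}.$$
Here $h$ is a product of multinomial coefficients and $\Psi$ is the sum of the statewise log-partition functions. The counts are sufficient, so the data are $N$ independent draws from $P_{M,G}:=\int p_{\Phi_M^\top w}\,dG(w)$.

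Rewards are normalized as in Tran et al. (2026). Given a source kernel $\mathsf P_1$, a discount $\gamma_1$, a policy $\mu$ and a state function $g$, set
$$r_{M,w}=L_\mu\big(\log\pi_{\Phi_M^\top w}-g\big)+g,\qquad L_\mu=C_\mu(I-\gamma_1\mathsf P_1\mu)^{-1},$$
where $C_\mu$ subtracts the $\mu$-average over actions. By their Lemma 1, this is the unique reward with $\mu$-average $g$ for which $\pi_{\Phi_M^\top w}$ is soft optimal.

**Lemma 1 (Basis error is reward error).** For all $M$ and $\widehat M$,
$$\frac{1-\gamma_1}{2}\,|\widehat M-M|\le\sup_{|w|\le1}|r_{\widehat M,w}-r_{M,w}|\le\frac{4k}{1-\gamma_1}\,|\widehat M-M|.$$

Thus $|\widehat M-M|$ measures the reward error for a new task whose pivot logits are known and whose other logits must be extrapolated.

Throughout, $c$ and $C$ are positive constants that may change between occurrences. They depend only on $S,A,k,B,\sigma$ and, where stated, on the arithmetic of $M$. We assume that $T$ exceeds such a constant and that $N\ge T^{2D+2}$.

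### 3.2 Removing the loadings

Write an integer vector as $v=(u,y)\in\mathbb Z^k\times\mathbb Z^d$, so that $\Phi_Mv=u+My$. We call $M$

- **$(\rho,\eta)$-dense** if every point of $\mathbb R^k$ is within $\eta$ of some $\Phi_Mv$ with $|y|\le\rho$;
- **$(\rho,\eta)$-separated** if $|\Phi_Mv|\ge\eta$ whenever $v\ne0$ and $|y|\le\rho$.

Density lets us measure how far a task's logits lie from a proposed subspace, with almost no bias on the subspace itself.

**Lemma 2 (Residual statistic).** Fix $\alpha\in(0,1)$, on which the constants may depend. There is $\bar c\in(0,1)$ with the following property. Suppose $|M|\le2$ and $M$ is $(\rho,\eta)$-dense, where $\sqrt T\le\rho\le\bar cT$ and $\eta\le\bar c$. Then there is an $\mathbb R^d$-valued function $F_M$ of $\lfloor T/2\rfloor$ decisions per state such that
$$|\mathbb E_\theta F_M-t|\le\alpha|t|+C\exp\Big\{-c\,\frac T\eta\log\frac1\eta\Big\},\qquad \mathbb E_\theta|F_M|^2\le\frac{Ce^{C\rho^2/T}}{T}$$
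for every $\theta=(w,M^\top w+t)$ with $|w|\le B$ and $|t|\le1/T$.

At $\rho=\sqrt T$ the variance has the optimal order $1/T$. For a typical $M$, the density radius $\eta$ is then a negative power of $T$, so the additive bias is superexponentially small.

### 3.3 Algorithm

Let $H_j$ be the $j$th harmonic number, with $H_0=0$. Define $\check\theta_{s,a}(x)=H_{x_{s,a}}-H_{x_{s,a_0}}$, and split $\check\theta=(\check w,\check\vartheta)$ into pivot and non-pivot coordinates.

**Algorithm 1** (tuning parameters $\rho,\eta$).

1. **Split.** From each task, form two count vectors $X_i,X_i'$ using disjoint sets of $\lfloor T/2\rfloor$ decisions per state. Put $Z_i=\check w(X_i')$.
2. **Pilot.** On the first $\lceil N/2\rceil$ tasks, compute
$$\widehat\Sigma=\operatorname{avg}Z_i\check w(X_i)^\top,\qquad \widehat M_0=\widehat\Sigma^{-1}\operatorname{avg}Z_i\check\vartheta(X_i)^\top.$$
Clip the entries of $\widehat M_0$ to $[-2,2]$. If $N<T^{4D+5}$, return $\widehat M_0$.
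3. **Refine.** For $j=1,\dots,J:=\lfloor\log_2N\rfloor-2$, use $2^j$ fresh tasks to compute
$$\widehat M_j=\widehat M_{j-1}+\widehat\Sigma^{-1}\operatorname{avg}Z_iF_{\widehat M_{j-1}}(X_i)^\top.$$
Clip each entry to within $T^{-D-1}$ of the corresponding entry of $\widehat M_0$.
4. **Return** $\widehat M_J$.

Step 3 uses Lemma 2 with parameters $(\rho,2\eta)$ and a small constant $\alpha$. We set $F=0$ when the lemma does not apply, and read the inverse of a singular matrix as zero. The coefficients of $F$ solve linear programs whose dimensions are polynomial in $T$.

## 4 Theoretical Guarantees

We define the error criteria and the arithmetic conditions, and then state the main results. Appendix A contains the proofs.

### 4.1 Error criteria

For $|M|\le1$, the local minimax error and the identification radius are
$$\mathcal E_{N,T}(M)=\inf_{\widehat M}\ \sup_{|M'-M|\le T^{-D-1},\ G\in\mathcal G}\mathbb E_{M',G}|\widehat M-M'|,$$
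$$\mathcal I_T(M)=\sup\big\{|M'-M|:\ |M'|\le2,\ P_{M',G'}=P_{M,G}\text{ for some }G,G'\in\mathcal G\big\}.$$
The lower bounds allow the estimator to know the neighborhood of $M$. Algorithm 1 attains the upper bounds without that knowledge.

Even with the loadings revealed, the error is at least $c(NT)^{-1/2}$. We call this the oracle rate.

### 4.2 Arithmetic of the basis

Say that $M$ has **type** $\kappa\ge d/k$ if, for some $c_M\in(0,1/2]$,
$$\operatorname{dist}(My,\mathbb Z^k)\ge c_M|y|^{-\kappa}\qquad\text{for all }y\in\mathbb Z^d\setminus\{0\}.$$
Matrices of type $d/k$ are called **badly approximable**. They form a set of full Hausdorff dimension (Schmidt, 1969). The next lemma is classical (Cassels, 1957).

**Lemma 3.** Almost every $M$ has every type $\kappa>d/k$. Suppose $M$ has type $\kappa$, and put $\epsilon=\kappa k-d$. Then for all large $\rho$, it is $(\rho,c_M\rho^{-\kappa})$-separated and $(\rho,C\rho^{-(\kappa-\epsilon)/(1+\epsilon)})$-dense, where $C$ may depend on $c_M$ and $\kappa$.

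### 4.3 Finite-sample guarantees and thresholds

Define
$$\rho_*=\Big(\frac{\log N}{T\log T}\Big)^{k/d},\qquad \bar\rho=\min\{\rho_*,T\}.$$

**Theorem 1.** Let $M$ be badly approximable. Under Assumption 1, the following hold with constants that may depend on $c_M$.

*(i) Estimation:*
$$c\left\{\frac{e^{c\bar\rho^2/T}}{\sqrt{NT}}+e^{-CT^{D/k}\log T}\right\}\le\mathcal E_{N,T}(M)\le C\left\{\frac{e^{C\bar\rho^2/T}}{\sqrt{NT}}+e^{-cT^{D/k}\log T}\right\}.$$

*(ii) Identification:*
$$e^{-CT^{D/k}\log T}\le\mathcal I_T(M)\le e^{-cT^{D/k}\log T}.$$

As tasks are added, the error passes through three regimes.

| Range of $\log N$ | Error |
|---|---|
| Up to order $T^{(D+k)/(2k)}\log T$ | Order $(NT)^{-1/2}$ |
| From there up to $cT^{D/k}\log T$ | $(NT)^{-1/2}\exp\{\Theta(\bar\rho^2/T)\}=N^{-1/2+o(1)}$ |
| Above $CT^{D/k}\log T$ | $\exp\{-\Theta(T^{D/k}\log T)\}$, however large $N$ is |

Along a sequence of pairs $(N,T)$ with $T\to\infty$, say that *the oracle rate holds at $M$* if $\mathcal E_{N,T}(M)=O((NT)^{-1/2})$.

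**Theorem 2.** Under Assumption 1, the following hold.

*(i) Every basis:* The oracle rate holds if $\log N\le cT$. It holds only if
$$\log N=O\big(T^{(D+k)/(2k)}\log T\big).\tag{1}$$

*(ii) Badly approximable bases:* The oracle rate holds if and only if (1) does.

*(iii) Almost every basis:* For each $\epsilon>0$, the oracle rate holds if $\log N\le T^{(D+k)/(2k)-\epsilon}$.

*(iv) Rational bases:* The oracle rate holds only if $\log N=O(T)$.

Condition (1) is equivalent to $T\gtrsim(\log N/\log\log N)^{2k/(D+k)}$. For example, take two states, two actions and rank one. Near the basis $(1,1/\sqrt2)$, the threshold is $(\log N/\log\log N)^{2/3}$. Near $(1,1/2)$, it is $\log N$.

The same guarantees apply under partial coverage. Suppose a group of tasks satisfying Assumption 1 is observed only on a block of states that contains the pivots. The upper bounds then hold for that block's columns of $M$, with $N$ the size of the group and $D$ the number of logits in the block. For almost every basis, larger blocks lower the exponent.

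## 5 Conclusion

Pooling can learn a shared basis at the oracle rate when each task contributes only a fractional power of $\log N$ decisions. The exponent is $2k/(D+k)$ for almost every basis and one near rational bases. At fixed $T$, even a fully covered, exactly low-rank model need not identify extrapolated rewards.

The results assume exact low rank, and their constants depend on the dimensions. We report no experiments. The regime of many states with one decision at each, and sampling by finite trajectories, are not covered.

## A Theory appendix

**Notations.** The vectors $e_j$ are standard basis vectors, and $\mathcal B_R$ is the closed Euclidean ball of radius $R$ about the origin. We use four classical facts.

- *Chebyshev.* If $q$ has degree at most $m$ and $|q|\le1$ on $[-1,1]$, then $|q(t)|\le(2|t|)^m$ for $|t|\ge1$.
- *Bernstein.* If $q$ has degree at most $m$ and $|q|\le1$ on $[a,b]$, then $|q'(t)|\le m/\sqrt{(t-a)(b-t)}$ on $(a,b)$.
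- *Jackson.* A $1$-Lipschitz function on $[-1,1]^k$ is uniformly within $C/m$ of a polynomial of degree at most $m$ in each variable.
- *Le Cam.* Suppose $|M_1-M_0|=\delta$ and the corresponding one-task laws have KL or $\chi^2$ divergence at most $1/(2N)$. Then every estimator has expected error at least $\delta/4$ under one of them.

### A.1 Rewards and arithmetic

**Proof of Lemma 1.** The largest logit difference over $|w|\le1$ lies between $|\widehat M-M|$ and $k|\widehat M-M|$. In the maximum norm, log-softmax is $2$-Lipschitz and $L_\mu$ has norm at most $2/(1-\gamma_1)$. This gives the upper bound.

For the lower bound, the soft Bellman operator is a $\gamma_1$-contraction, so the soft $Q$-function is $(1-\gamma_1)^{-1}$-Lipschitz in the reward. Each logit is a difference of two $Q$-values. ∎

**Proof of Lemma 3.** For fixed $y\ne0$, the matrices with $|M|\le1$ and $\operatorname{dist}(My,\mathbb Z^k)<|y|^{-\kappa}$ have measure $O(|y|^{-\kappa k})$. This is summable when $\kappa k>d$. Also, $My\notin\mathbb Z^k$ almost everywhere. Borel–Cantelli gives the first claim, and separation follows from the definition of type.

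For density, take $Q\ge1$ and consider the lattice
$$\big\{(\Phi_Mv/(c_MQ^{-\kappa}),\ y/Q):v\in\mathbb Z^D\big\}.$$
Its covolume is $c_M^{-k}Q^\epsilon$, and its nonzero vectors have maximum norm at least one. By Minkowski's second theorem, the product of its successive minima is at most its covolume. Its last minimum, and hence its covering radius, is therefore at most $CQ^\epsilon$.

Approximating points whose last $d$ coordinates vanish shows that $M$ is $(CQ^{1+\epsilon},CQ^{\epsilon-\kappa})$-dense. Choose $Q$ so that the first parameter equals $\rho$. ∎

### A.2 The residual statistic

We first construct weights that reproduce polynomials of high degree and have Gaussian decay.

**Lemma 4.** Let $\Lambda\subset\mathbb R^k$ be locally finite, with every point of $\mathbb R^k$ within Euclidean distance $\eta$ of $\Lambda$. Let $m$ be an integer with $1\le m\le R/(64\eta)$. There are weights $b_\lambda$ on $\Lambda\cap\mathcal B_R$ such that
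$$\sum_\lambda b_\lambda q(\lambda)=q(0)\quad\text{whenever }\deg q\le m,\qquad \sum_\lambda|b_\lambda|\,e^{10m\|\lambda\|_2^2/R^2}\le2 .$$

**Proof.** Put $\omega(\lambda)=(1-\|\lambda\|_2^2/R^2)^{10m}$. Take $q\ne0$ of degree at most $m$, scaled so that $f=q\omega$ has maximum modulus one on $\mathcal B_R$.

On $\mathcal B_{R/4}$ we have $|q|\le(16/15)^{10m}$. Apply Chebyshev's bound on lines through the origin. For $R/2\le\|\lambda\|_2\le R$ it gives
$$|f(\lambda)|\le8^m(16/15)^{10m}(3/4)^{10m}=(8\cdot0.8^{10})^m<1 .$$
Hence the maximum is attained in $\mathcal B_{R/2}$.

The degree of $f$ is at most $21m$. Bernstein's inequality on chords gives, on $\mathcal B_{3R/4}$,
$$\|\nabla f(\lambda)\|_2\le\frac{21m}{\sqrt{R^2-\|\lambda\|_2^2}}\le\frac{32m}{R}.$$
A point of $\Lambda$ within $\eta$ of the maximizer therefore has $|f|\ge1/2$. Since $q(0)=f(0)$, every $q$ of degree at most $m$ satisfies
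$$|q(0)|\le2\max_{\Lambda\cap\mathcal B_R}|q\omega|.$$
By Hahn–Banach, there are $a_\lambda$ with $\sum|a_\lambda|\le2$ and $q(0)=\sum a_\lambda\omega(\lambda)q(\lambda)$ for all such $q$. Take $b_\lambda=a_\lambda\omega(\lambda)$ and use $\omega(\lambda)\le e^{-10m\|\lambda\|_2^2/R^2}$. ∎

**Proof of Lemma 2.** Write $\Phi=\Phi_M$. Here and in Section A.3, $p_\theta$ and $h$ refer to $T'=\lfloor T/2\rfloor$ decisions per state.

**Step 1: interior counts.** The logits are bounded, so all action probabilities are at least some $p_0>0$. Let $\mathcal X^\circ$ be the set of outcomes whose counts, including those of $a_0$, are all at least $p_0T'/2$. On $\mathcal X^\circ$, define $\hat\theta_{s,a}(x)=\log(x_{s,a}/x_{s,a_0})$, with pivot part $\hat w(x)$.

This map is bounded and Lipschitz in the empirical frequencies. Hoeffding's bounds give, for all $r\ge0$,
$$\mathbb P_\theta(\mathcal X^\circ)\ge1-Ce^{-cT},\qquad \mathbb E_\theta\big[\mathbf 1_{\mathcal X^\circ}e^{r|\hat\theta-\theta|}\big]\le Ce^{Cr^2/T}.\tag{2}$$

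Choose $c_1\in(0,1)$ so that all counts of $x+v$ are at least $p_0T'/4$ whenever $x\in\mathcal X^\circ$ and $|v|\le c_1T$. For integers $n,j$ with $n$ and $n+j$ of order $T$, we have $\log\{(n+j)!/n!\}=j\log n+O(j^2/T)$. Summing over states and actions gives
$$\log\frac{h(x)}{h(x+v)}=\langle\hat\theta(x),v\rangle+O(|v|^2/T).\tag{3}$$

**Step 2: shifting the counts.** For an integer vector $v=(u,y)$ with $|v|\le c_1T$, define
$$F_v(x+v)=\frac{h(x)}{h(x+v)}\,e^{-\langle\hat w(x),\Phi v\rangle}\qquad(x\in\mathcal X^\circ),$$
and set $F_v=0$ outside $\mathcal X^\circ+v$. Since $\langle\theta,v\rangle=\langle w,\Phi v\rangle+\langle t,y\rangle$, a change of variables gives the exact identity
$$\mathbb E_\theta F_v=e^{\langle t,y\rangle}\,\mathbb E_\theta\big[\mathbf 1_{\mathcal X^\circ}e^{\langle w-\hat w,\Phi v\rangle}\big].\tag{4}$$
The same change of variables, together with (2) and (3), gives
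$$\mathbb E_\theta F_v^2=\mathbb E_\theta\Big[\mathbf 1_{\mathcal X^\circ}e^{\langle\hat\theta-\theta,v\rangle+2\langle w-\hat w,\Phi v\rangle+2\langle t,y\rangle+O(|v|^2/T)}\Big]\le Ce^{C|v|^2/T}.\tag{5}$$

**Step 3: combining the shifts.** Let $K\ge1$ be a constant to be chosen. With $c_2$ a small constant, put
$$\ell=\lceil K\rho\rceil,\qquad R=c_2T,\qquad m=\big\lfloor R/(64\sqrt k\,\eta)\big\rfloor .$$
Set $e_0=0$ and $t_0=0$. For $j=0,\dots,d$, the points $\Phi v$ with $|y-\ell e_j|\le\rho$ form a translate of the set in the definition of density. Apply Lemma 4 to this translate, choosing one $v$ for each point. This gives weights $b_v^j$.

We have $|v|\le C(|\Phi v|+|y|)$. The weights are thus supported on $|v|\le c_1T$, provided $c_2$ is small and $\bar c$ is small in terms of $K$.

Moreover, $m/R^2\ge c/(\eta T)$. For any prescribed constant $C'$, taking $\bar c$ small therefore ensures
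$$\sum_v|b^j_v|\,e^{C'|\Phi v|^2/T}\le2 .\tag{6}$$
Define the $j$th coordinate of $F_M$ by
$$F_M^j=\frac1\ell\sum_v(b_v^j-b_v^0)F_v,\qquad j=1,\dots,d.$$
By (5), (6) and the triangle inequality in $L^2$,
$$\big(\mathbb E_\theta|F^j_M|^2\big)^{1/2}\le C\ell^{-1}e^{C\ell^2/T}.$$
Since $\sqrt T\le\ell\le2K\rho$, this proves the second moment bound.

**Step 4: the mean.** On $\mathcal X^\circ$ and on the support of the weights, $|\langle w-\hat w,\Phi v\rangle|\le CT$. The weights reproduce the degree-$m$ Taylor polynomial of $\lambda\mapsto e^{\langle w-\hat w,\lambda\rangle}$. Since $m\asymp T/\eta$ and $\eta\le\bar c$, at every point of $\mathcal X^\circ$ we get
$$\Big|\sum_vb_v^je^{\langle w-\hat w,\Phi v\rangle}-1\Big|\le\frac{2e^{CT}(CT)^{m+1}}{(m+1)!}\le\beta:=\exp\Big\{-c\,\frac T\eta\log\frac1\eta\Big\}.$$

If $\bar c\le1/(2K^2)$, then $\ell|t|\le1/K$. On the support of $b^j$ it follows that
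$$e^{\langle t,y\rangle}=1+\ell t_j+O(\rho|t|+\ell^2|t|^2)=1+\ell t_j+O(\ell|t|/K).$$
Substitute these estimates into (4), and bound the contribution of the last remainder by (2) and (6). This yields
$$\sum_vb_v^j\,\mathbb E_\theta F_v=\mathbb P_\theta(\mathcal X^\circ)(1+\ell t_j)+O(\beta+\ell|t|/K),$$
with an implied constant independent of $K$.

Subtracting the case $j=0$ cancels the constant term exactly. Hence
$$\mathbb E_\theta F_M^j=\mathbb P_\theta(\mathcal X^\circ)\,t_j+O(\beta+|t|/K).$$
Choose $K$ large in terms of $\alpha$ and apply the first bound in (2). ∎

### A.3 Upper bounds

**Lemma 5 (Pilot).** Uniformly over $|M|\le2$ and $G\in\mathcal G$,
$$\mathbb E|\widehat M_0-M|\le C\big\{(NT)^{-1/2}+e^{-cT}\big\}.$$
With probability at least $1-CT^{2D+2}/N$, both $|\widehat M_0-M|\le T^{-D-1}$ and $|\widehat\Sigma-\Sigma|\le1/T$.

**Proof.** Use $H_j=\int_0^1(1-z^j)/(1-z)\,dz$. For $Y\sim\operatorname{Bin}(T',p)$ with $p\ge p_0$, it gives
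$$\mathbb EH_Y=\sum_{j=1}^{T'}\frac{1-(1-p)^j}{j}=H_{T'}+\log p+O(e^{-cT}).$$
So $\check\theta$ has bias $O(e^{-cT})$. It equals $\hat\theta+O(1/T)$ on $\mathcal X^\circ$ and is $O(\log T)$ everywhere. By (2), $\mathbb E_\theta|\check\theta-\theta|^2\le C/T$.

The two halves of a task are independent given $W_i$. Hence the entries of $\widehat\Sigma-\Sigma$ have mean $O(e^{-cT})$ and variance $O(1/N)$. Likewise, the entries of
$$V=\operatorname{avg}Z_i\big\{\check\vartheta(X_i)-M^\top\check w(X_i)\big\}^\top$$
have mean $O(e^{-cT})$ and variance $O(1/(NT))$.

Outside an event of probability $C/N$, the matrix $\widehat\Sigma$ has a bounded inverse and the unclipped pilot equals $M+\widehat\Sigma^{-1}V$. Clipping cannot increase the error, and it bounds the error on the exceptional event. Both claims follow from these moment bounds, Markov's inequality, and $N\ge T$. ∎

**Proposition 1.** Let $|M|\le1$ be $(\rho,\eta)$-dense, with $\sqrt T\le\rho\le\bar cT$ and $T^{-d}\le\eta\le\bar c/2$. Then Algorithm 1 gives
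$$\mathcal E_{N,T}(M)\le\frac{Ce^{C\rho^2/T}}{\sqrt{NT}}+C\beta,\qquad\beta=\exp\Big\{-c\,\frac T\eta\log\frac1\eta\Big\}.$$

**Proof.** If $N<T^{4D+5}$, Lemma 5 suffices. Otherwise, the exceptional event in that lemma has probability $O((NT)^{-1/2})$, and the output is bounded. We may therefore condition on a successful pilot.

Let $M'$ be the truth. The clipping box in Step 3 of the algorithm contains $M'$. Every matrix $\widetilde M$ in this box is within $3T^{-D-1}$ of $M$. Since $3d\rho T^{-D-1}\le\eta$, every such matrix is $(\rho,2\eta)$-dense.

Relative to $\widetilde M$, task $i$ has residual $t=(M'-\widetilde M)^\top W_i$, and $|t|\le1/T$. Lemma 2 and conditional independence give
$$\mathbb E\big[Z_iF_{\widetilde M}(X_i)^\top\big]=\Sigma(M'-\widetilde M)+O\big((\alpha+e^{-cT})|M'-\widetilde M|\big)+O(\beta).$$
The first implied constant is independent of $\alpha$. Also, $\widehat\Sigma^{-1}\Sigma=I+O(1/T)$.

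Fix $\alpha$ small. Each batch is independent of the current iterate, so
$$\mathbb E|\widehat M_j-M'|\le\tfrac14\,\mathbb E|\widehat M_{j-1}-M'|+C\beta+\frac{Ce^{C\rho^2/T}}{\sqrt{2^jT}}.$$
Iterate this inequality, using $2^J\asymp N$ and $\sum_{j\le J}4^{j-J}2^{-j/2}\le C2^{-J/2}$. ∎

### A.4 Lower bounds

We now use all $T$ decisions per state. Fix $|M_0|\le2$, a direction $n\in\mathbb R^d$ with $|n|=1$, and $0<\delta\le T^{-D-1}/2$. Put
$$M_1=M_0+\delta e_1n^\top.$$
Let $G_*$ be uniform on $\{e_1/2,\dots,e_k/2\}$, so that its second moment is $I/(4k)$.

Under $G_*$, the one-task KL divergence between $M_0$ and $M_1$ is at most $CT\delta^2$, even if the loadings are observed. Le Cam's bound gives, for every $M$,
$$\mathcal E_{N,T}(M)\ge c(NT)^{-1/2}.\tag{7}$$

To improve on (7), we offset the change of basis by a change of $G$. Let $p_*$ be the count law at $M_0$ with loading $e_1/2$. Write $x=(u,y)$, $\bar y=\mathbb E_*y$ and $\lambda(x)=\Phi_{M_0}x$.

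**A change of variables.** Put $R=2(1+2d)T$, so that $|\lambda(x)|\le R/2$. For an integer $m\ge R$, define
$$\tau=\frac1{4m},\qquad \zeta_j(x)=\frac{e^{\tau\lambda_j(x)}-1}{\tau R}.$$
Since $|\tau\lambda_j(x)|\le1/8$,
$$\zeta(x)\in[-1,1]^k,\qquad|\zeta(x)-\zeta(x')|\ge\frac{|\lambda(x)-\lambda(x')|}{2R}.\tag{8}$$

**The loading distribution at $M_1$.** Let $U$ be uniform on the grid
$$\Gamma=e_1/2+\tau\{0,\dots,m\}^k\subset[-1,1]^k.$$
Choose $\epsilon=e^{-CT}\le1/4$ so that $\epsilon T\,p_{\Phi_{M_0}^\top w}\le p_*$ for all $|w|\le1$. Define
$$G_1=(1-\epsilon)G_*+\epsilon U,\qquad \psi=\frac{P_{M_1,G_1}-P_{M_0,G_1}}{p_*}.$$

At loading $w$, the likelihood ratio of $M_1$ to $M_0$ is
$$1+\delta w_1\langle n,y-\mathbb E_wy\rangle+O(\delta^2T^2).$$
Only the atom $e_1/2$ of $G_*$ is affected by the change of basis, and $\epsilon U$ contributes $O(\delta)$ to $\psi$. Hence, uniformly in $x$ and $m$,
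$$\psi(x)=\frac{\delta}{2k}\langle n,y-\bar y\rangle+O(\delta).\tag{9}$$

**Lemma 6.** Let $f$ be a polynomial of degree at most $m$ in each variable. Suppose that, for a sufficiently large constant $C_2$,
$$\|f\|:=\max_{[-1,1]^k}|f|\le\exp\{-C_2m\log(m/T)\}.$$
Then $G_1\in\mathcal G$, and there is $G_0\in\mathcal G$ with
$$\chi^2(P_{M_0,G_0}\,\|\,P_{M_1,G_1})\le C\,\mathbb E_*(\psi-f\circ\zeta)^2 .$$

**Proof.** Each tensor Chebyshev coefficient of $f$ has modulus at most $2^k\|f\|$. The coefficients of the $j$th Chebyshev polynomial have absolute sum at most $3^j$. So the monomial coefficients of $f$ have absolute sum at most $C^m\|f\|$.

Substituting the definition of $\zeta$ gives
$$f(\zeta(x))=\sum_{l\in\{0,\dots,m\}^k}a_l\,e^{\tau\langle l,\lambda(x)\rangle},\qquad\sum_l|a_l|\le(Cm/T)^{km}\|f\|.$$
The function $p_*e^{\tau\langle l,\lambda\rangle}$ is the count law at loading $e_1/2+\tau l$, multiplied by a constant of size at most $e^{CT}$. Therefore $p_*\cdot(f\circ\zeta)=P_{M_0,\nu}$ for a signed measure $\nu$ on $\Gamma$. If $C_2$ is large, the total variation norm of $\nu$ is at most $\epsilon/\{2(m+1)^k\}$.

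Define $G_0$ by adding $\nu$ to $G_1$ and subtracting mass $\nu(\Gamma)$ at $e_1/2\in\Gamma$. No atom changes by more than its mass under $\epsilon U$. Thus $G_0$ and $G_1$ are probability measures that dominate $(1-\epsilon)G_*$, and both belong to $\mathcal G$.

Put $\psi_0=\psi-f\circ\zeta$. Since $\mathbb E_*\psi=0$ and $\nu(\Gamma)=\mathbb E_*(f\circ\zeta)$,
$$P_{M_1,G_1}-P_{M_0,G_0}=p_*\,(\psi_0-\mathbb E_*\psi_0).$$
The claim follows because $P_{M_1,G_1}\ge cp_*$. ∎

We apply Lemma 6 with two choices of $f$.

**Proposition 2 (Separation).** Let $M$ be $(2\rho,\eta)$-separated, with $\sqrt T\le\rho\le T$ and $\eta\le1/2$. Put $\delta_0=\exp\{-C(T/\eta)\log(1/\eta)\}$. Then
$$\mathcal E_{N,T}(M)\ge c\min\Big\{\frac{e^{c\rho^2/T}}{\sqrt{NT}},\ \delta_0\Big\}.$$
If $\rho=T$, then $\mathcal I_T(M)\ge\delta_0$ and $\mathcal E_{N,T}(M)\ge\delta_0/4$.

**Proof.**

**Step 1: bounded interpolation.** Suppose points $\zeta^l\in[-1,1]^k$ are pairwise at least $r$ apart, where $r\le1$, and let $|a_l|\le1$. The function
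$$\zeta\mapsto\sum_la_l\big(1-2|\zeta-\zeta^l|/r\big)_+$$
takes the value $a_l$ at $\zeta^l$, is bounded by one, and is $(2/r)$-Lipschitz. Jackson's theorem approximates it within $1/2$ by a polynomial of degree at most $C/r$ in each variable.

Apply the same construction to the residual values, which are at most $1/2$, and repeat. The sum of the resulting geometric series has the same degree bound, interpolates exactly, and has norm at most $3$.

**Step 2: matching the likely outcomes.** Take $M_0=M$, $n=e_1$ and $m=\lceil CT/\eta\rceil\ge R$. Consider the outcomes with $|y-\bar y|\le\rho$. By separation and (8), their images $\zeta(x)$ are pairwise at least $\eta/(2R)$ apart. By (9), $|\psi|\le C\delta\rho$ on these outcomes.

Step 1 gives a polynomial $f$ with $f\circ\zeta=\psi$ on these outcomes and $\|f\|\le C\delta\rho$. For $\delta\le\delta_0$, Lemma 6 applies. Hoeffding's inequality then gives
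$$\chi^2\le C\delta^2\,\mathbb E_*\big[|y-\bar y|^2\,\mathbf 1\{|y-\bar y|>\rho\}\big]\le C\delta^2Te^{-c\rho^2/T}.$$
Le Cam's bound proves the first claim.

If $\rho=T$, the indicator is identically zero. The two laws then coincide at $\delta=\delta_0$, which proves the other claims. ∎

**Proposition 3 (Near-integer relations).** Suppose $0\ne z\in\mathbb Z^k$ and $\operatorname{dist}(M^\top z,\mathbb Z^d)\le\Delta$. Put $\delta_0=\exp\{-CT|z|\log(2|z|)\}$. Then
$$\mathcal E_{N,T}(M)\ge c\min\Big\{\frac1{\sqrt N\,(1+\Delta^2T^{3/2})},\ \delta_0\Big\}.$$

**Proof.** Let $r=T^{-D-1}/2$. Change one entry of $M$ by at most $r$, in a row where $z$ is nonzero, to obtain $M_0$ with
$$M_0^\top z\in\mathbb Z^d+\xi,\qquad r\le|\xi|\le\Delta+r .$$
Take $n=\xi/|\xi|$ and define
$$\varphi(\lambda)=\frac{\sin\{2\pi(\langle z,\lambda\rangle-\langle\xi,\bar y\rangle)\}}{2\pi|\xi|}.$$
Counts are integers, so $\langle z,\lambda(x)\rangle\equiv\langle\xi,y\rangle\pmod1$. Consequently,
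$$\varphi(\lambda(x))=\langle n,y-\bar y\rangle+O(|\xi|^2|y-\bar y|^3).\tag{10}$$

Substitute $\lambda_j=\tau^{-1}\log(1+\tau R\zeta_j)$. On the complex polydisc $|\zeta|\le2$, this is holomorphic and satisfies $|\lambda|\le4R$. There $|\varphi|\le e^{CT|z|}$, with $C$ independent of $m$.

Take $m=\lceil C'T|z|\rceil$ with $C'$ large. By Cauchy's estimates, truncating the Taylor series of $\varphi$ at degree $m$ in each $\zeta_j$ gives an error at most one on $[-1,1]^k$.

Let $f$ be this truncation multiplied by $\delta/(2k)$. For $\delta\le\delta_0$, Lemma 6 applies. By (9), (10) and $\mathbb E_*|y-\bar y|^6\le CT^3$,
$$\chi^2\le C\delta^2(1+|\xi|^4T^3)\le C\delta^2(1+\Delta^4T^3).$$
Le Cam's bound completes the proof. ∎

### A.5 Proofs of the main results

**Proof of Theorem 1.** For $\sqrt T\le\rho\le2T$, Lemma 3 gives both density and separation with $\eta\asymp\rho^{-d/k}$. In either case,
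$$\frac T\eta\log\frac1\eta\asymp T\rho^{d/k}\log T=(\rho/\rho_*)^{d/k}\log N.\tag{11}$$

**Step 1: upper bound.** In Proposition 1, let $\rho$ be the point of $[\sqrt T,\bar cT]$ nearest to $C_3\rho_*$, where $C_3$ is large. Then $\rho^2/T\le1+C\bar\rho^2/T$.

If $\rho\ge C_3\rho_*$, then (11) gives $\beta\le1/N\le(NT)^{-1/2}$. Otherwise $\rho=\bar cT$, and $\beta\le e^{-cT^{D/k}\log T}$. This proves the upper bound in (i).

**Step 2: lower bounds.** Proposition 2 with $\rho=T$ gives the lower bound in (ii) and the second lower term in (i).

For the first term, take $\rho=c_3\bar\rho$ with $c_3$ small. If $\rho<\sqrt T$, then $\bar\rho^2/T$ is bounded and (7) suffices. Otherwise, (11) gives $\delta_0\ge N^{-1/4}$ in Proposition 2. In this case $\rho_*\ge1$, so $\log N\ge T\log T$ and $e^{c\rho^2/T}\le e^{cT}\le N^{1/4}$. The minimum in Proposition 2 is therefore its first entry.

Averaging the two lower bounds proves (i).

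**Step 3: upper bound on the identification radius.** Suppose $P_{M',G'}=P_{M,G}$. Every estimator has the same law under both pairs. Letting $N\to\infty$ in Lemma 5 gives $|M'-M|\le Ce^{-cT}\le T^{-D-1}$.

Both pairs thus occur in the supremum defining $\mathcal E_{N,T}(M)$. The triangle inequality gives $|M'-M|\le2\mathcal E_{N,T}(M)$ for every $N$. Let $N\to\infty$ in (i). ∎

**Proof of Theorem 2.**

*(i)* Sufficiency follows from Lemma 5. If (1) fails, pass to a subsequence along which $\log N/(T^{(D+k)/(2k)}\log T)\to\infty$.

Dirichlet's theorem states that, for each $Q>1$, some $0\ne z\in\mathbb Z^k$ has $|z|\le Q$ and $\operatorname{dist}(M^\top z,\mathbb Z^d)\le Q^{-k/d}$. Fix $a\in(0,1)$, take $Q=(\sqrt T/a)^{d/k}$, and apply Proposition 3 with $\Delta=a/\sqrt T$. Eventually $\delta_0\ge N^{-1/2}$, so
$$\liminf\sqrt{NT}\,\mathcal E_{N,T}(M)\ge\lim\frac{c\sqrt T}{1+a^2\sqrt T}=\frac c{a^2}.$$
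Since $a$ is arbitrary, the oracle rate fails.

*(ii)* Under (1), $\bar\rho^2/T$ is bounded. Since $D/k>(D+k)/(2k)$, the second upper term in Theorem 1(i) is eventually at most $1/N$. This proves sufficiency, and necessity is part (i).

*(iii)* We may assume $\epsilon<d/(2k)$. By Lemma 3, almost every $M$ is $(\sqrt T,\,T^{-d/(2k)+\epsilon/2})$-dense for all large $T$. In Proposition 1 we then have
$$\beta\le\exp\{-cT^{(D+k)/(2k)-\epsilon/2}\},$$
which is eventually at most $1/N$.

*(iv)* If $M$ is rational, some fixed $0\ne z\in\mathbb Z^k$ has $M^\top z\in\mathbb Z^d$. Proposition 3 with $\Delta=0$ gives
$$\mathcal E_{N,T}(M)\ge c\min\{N^{-1/2},e^{-C_zT}\},$$
where $C_z$ depends on $z$. Whenever $\log N\ge2C_zT$, it follows that $\sqrt{NT}\,\mathcal E_{N,T}(M)\ge c\sqrt T$. The oracle rate therefore requires $\log N=O(T)$. ∎
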